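\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{property}{Property}

\newcommand{\G}{\mathcal{G}}
\newcommand{\s}[1]{\mathbb{#1}}
\newcommand{\val}[1]{\mathbf{#1}}
\newcommand{\Fa}{\mathrm{Fa}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\ind}{\mathbf{1}}

\title{Which Macro Causal Effects Have a Formula\\ in a C-DMG over ADMGs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster-directed mixed graph (C-DMG) records causal relations between groups of
variables. It may have cycles even though the variables themselves have none. Such a
graph is often drawn before the content of the groups is settled, so its user needs one
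formula for the causal effect that is valid whatever the groups contain. We determine
when that formula exists, for all conditional and unconditional macro effects, in every
C-DMG whose strongly connected components are each either free of confounding or
connected by it. There are exactly two obstructions, the classical hedge and a new
configuration that we call a knot. When both are absent, a polynomial-time algorithm
returns a formula made of sums, products and ratios, whose condition number does not
depend on the cluster sizes. A knot, in any C-DMG, excludes every finite formula, even
one that uses arbitrary real functions and is only required to approximate the effect.
It also forces the condition number to grow with the clusters. For unconditional
effects in this class, the do-calculus is therefore complete among all formulas, and
the SC-hedge marks its exact limit. The obstruction differs from non-identifiability.
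On a directed triangle the effect is identifiable, yet computing it for clusters of
size $\ell$ takes $\Theta(\log \ell)$ nested sums.
\end{abstract}

\section{Introduction}

When a causal effect is identifiable from an acyclic directed mixed graph (ADMG), it is
given by a finite formula in the observational distribution, and the do-calculus
\citep{Pearl95} finds one \citep{SP06a,SP06b,HV06}. This formula, the estimand, is what
an analyst writes into a protocol and later estimates.

A full ADMG is rarely available, and one often works with a graph whose vertices are
clusters of variables. If that graph is acyclic, the classical theory carries over
\citep{Anand23}. \citet{FA25a} study the general case, the cluster-directed mixed graph
(C-DMG) over ADMGs, in which clustering may create cycles. One of their motivations is
study design, where the graph is drawn before anyone has decided which variables, or
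how many, each cluster will hold. They prove that the do-calculus is sound for
\emph{macro} effects, that is, effects of clusters on clusters. They also propose a
graphical obstruction, the SC-hedge. They leave open whether the calculus finds
everything that can be found, and whether the SC-hedge is the only obstruction.

The completeness results known for cyclic cluster graphs are \emph{atomic}: if one rule
is refused at the cluster level, then it fails in some compatible graph. This is the
form of the theorem of \citet{FA25a}, of the calculus for known cluster sizes of
\citet{Yvernes25b}, and of the version with true feedback in \citet{FA25b}. Results of
this form do not exclude formulas obtained by other means; see \citet{Yvernes25a} for a
comparison of several notions of identifiability over a set of graphs. For models with
true feedback, \citet{FM20} give an identification algorithm and make no claim that it
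is complete. For inputs that are marginal distributions, \citet{KNK26} exhibit an
identifiable query that no rational function computes.

We ask which macro effects have an estimand that is independent of the content of the
clusters. We allow such an estimand to use sums and maxima over the values of clusters,
and \emph{any} real function at every step, so a negative answer does not depend on a
choice of calculus. Our contributions are the following.
\begin{itemize}
\item We define knots and prove that, in every C-DMG, a knot excludes all estimands. For
clusters of size $\ell$, approximating the effect within any fixed factor requires
nesting depth $\Omega(\log\ell)$, and the condition number is $\Omega(\ell)$.
\item Suppose that each strongly connected component is either free of confounding or
connected by it. We prove that hedges and knots are then the only obstructions, for
conditional effects as well. The existence of an estimand, the existence of a
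subtraction-free estimand and numerical stability are equivalent, and can be decided in
polynomial time. The construction uses a new identity, the replica rule.
\item We determine what an SC-hedge means. Its absence always yields a do-calculus
derivation. Its presence excludes every estimand in the class above, and in a somewhat
larger one. It does not imply non-identifiability, so Theorem~5 of \citet{FA25a} needs
to be amended.
\end{itemize}

Several tools are borrowed. We use the factorization of \citet{TP02}, and our treatment
of hedges follows \citet{SP06a} and \citet{FM20}. Stability in relative error was
introduced for causal identification by \citet{SS16}, who found ill-conditioned
families of ADMGs. Our depth bound adapts the locality method for logics with
aggregation \citep{HLNW01}, with sign flips in the spirit of \citet{CFI92}. The
difficulty in applying locality here is that a positive distribution relates every
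value to every other one, and that the hard instance must come from an acyclic model.

Section~\ref{sec:def} defines estimands and stability. Section~\ref{sec:main} states the
criterion and its consequences. Section~\ref{sec:limits} separates estimands from
identifiability and examines our assumption. Section~\ref{sec:conc} discusses
limitations. The proofs are in the appendix.

\section{Notation and Definitions}
\label{sec:def}

A C-DMG $\G$ is a finite graph on a set $\s C$ of clusters, with directed edges
$\rightarrow$ and bidirected edges $\leftrightarrow$ between distinct clusters. Directed
cycles are allowed.

\begin{definition}[Model of a C-DMG]
\label{def:model}
A \emph{model} of $\G$ is an acyclic structural causal model with independent exogenous
variables and finitely many finite-valued observed variables, such that:
\begin{itemize}
\item the observed variables are partitioned into nonempty clusters indexed by $\s C$;
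\item each edge of its ADMG between two different clusters appears in $\G$;
\item the observational distribution $P$ is positive.
\end{itemize}
\end{definition}

The cluster sizes are not fixed, as in the first case of Assumption~1 of \citet{FA25a}.
As in \citet{Anand23}, nothing is assumed about edges inside a cluster. In the
convention of \citet{FA25a}, every cluster carries both kinds of self-loop. Those
authors also require every edge of $\G$ to be realized by the model. This changes none
of our results, because all our counterexamples realize every edge.

We write $\G[\s S]$ for the subgraph induced by $\s S\subseteq\s C$, and $\val s$ for a
value of $\s S$. The \emph{family} $\Fa(\s S)$ consists of $\s S$ and its parents. A set
$\s S$ is a \emph{C-component} if the bidirected edges of $\G[\s S]$ connect it. The
\emph{districts} of a graph are its maximal C-components. We abbreviate ``strongly
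connected component'' to SCC. Each cluster is its own ancestor. Finally,
\[
Q[\s S]=P(\val s\mid \Do(\val c\setminus\val s)).
\]

\begin{definition}[Macro causal effect]
Let $\s X,\s Y,\s Z\subseteq\s C$ be disjoint, with $\s Y\neq\emptyset$. The \emph{macro
causal effect} is the function $E=P(\val y\mid\Do(\val x),\val z)$. It is
\emph{identifiable} if any two models on the same variables with the same $P$ have the
same $E$.
\end{definition}

An estimand at the level of clusters treats the value of a cluster as a single object.
We make this precise using \emph{symbols} $c,c',\dots$, each of which ranges over the
values of one cluster.

\begin{definition}[Expression and estimand]
\label{def:expr}
\emph{Expressions} are built by finitely many applications of the following rules.
\begin{enumerate}
\item $P(c_1,\dots,c_n)$, with one symbol for each cluster, is an expression. So is
$\ind[c=c']$ for two symbols of the same cluster.
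\item If $e_1,\dots,e_k$ are expressions, $k\ge 0$, and $f:\s R^k\to\s R$ is any
function, then $f(e_1,\dots,e_k)$ is an expression.
\item If $e$ is an expression and $c$ is a symbol, then $\sum_c e$ and $\max_c e$ are
expressions.
\end{enumerate}
The \emph{depth} is the largest number of nested applications of rule 3. An expression
is \emph{subtraction-free} if it uses only $P$, the constant $1$, products, ratios and
sums $\sum_c$. An \emph{estimand} for $E$ is an expression with free symbols
$\val x,\val y,\val z$ that equals $E$ in every model of $\G$.
\end{definition}

The back-door formula, the front-door formula and every output of the do-calculus are
expressions. So are formulas with roots, logarithms, products over values, or case
distinctions based on conditional independence between clusters. A free symbol $c$ on
which the value of $e$ does not depend can be removed by passing to
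$\sum_c e/\sum_c 1$.

The next notion places no restriction on how the effect is computed. For positive
functions on a common finite set, let $d(p,q)=\max|\log(p/q)|$.

\begin{definition}[Stability]
The effect is \emph{stable} if there is $\kappa<\infty$ such that
$d(E_1,E_2)\le\kappa\, d(P_1,P_2)$ for all pairs of models of $\G$ on the same
variables, whatever the sizes of the clusters.
\end{definition}

Call an SCC \emph{unconfounded} if it has at least two clusters and none of them is an
endpoint of a bidirected edge. Our impossibility results hold in every C-DMG. Their
converse uses the following assumption.

\begin{assumption}
\label{ass}
Every SCC of $\G$ is either unconfounded or a C-component.
\end{assumption}

A single cluster is a C-component, so confounding among clusters that lie on no cycle is
unrestricted. The assumption holds for every acyclic cluster graph and for every C-DMG
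without bidirected edges. It also holds for the \emph{SC-projection} of any C-DMG
\citep{FA25a}, which adds a bidirected edge between every two clusters of the same SCC.

\section{Estimands for Macro Causal Effects in a C-DMG over ADMGs}
\label{sec:main}

We first state the graphical criterion. We then prove that it is sound and that it is
complete, and finally we compare it with the SC-hedge.

\subsection{Hedges and knots}

Let $\s D$ be the set of ancestors of $\s Y\cup\s Z$ in $\G[\s C\setminus\s X]$. Delete
from $\G[\s D]$ the directed edges whose tail is in $\s Z$. Let $\s A$ be the union of
the connected components of the remaining graph that meet $\s Y$, and put
$\s U=\s A\setminus\s Z$. The effect depends only on the mechanisms of $\s A$
(Property~\ref{p:reduce}):
\begin{equation}
\label{eq:reduce}
P(\val u\mid \Do(\val x),\val z)=\frac{Q[\s A]}{\sum_{\val u}Q[\s A]},
\qquad
E=\frac{\sum_{\val u\setminus\val y}Q[\s A]}{\sum_{\val u}Q[\s A]}.
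\end{equation}

\begin{definition}[Hedge]
\label{def:hedge}
A \emph{hedge} is a pair $\s S\subsetneq\s F$ such that $\s S$ is a district of
$\G[\s A]$, $\s F$ is a C-component, and every cluster of $\s F$ is an ancestor of $\s S$
in $\G[\s F]$.
\end{definition}

For $\s Z=\emptyset$, such a pair exists exactly when there is a hedge in the sense of
\citet{SP06a}; see Appendix~\ref{app:sc}.

\begin{definition}[Knot]
A \emph{knot} consists of clusters $B\in\s A$, $B'\notin\s A$, $U\in\s U$ and $M$ such
that $B,B',M$ lie in one SCC and
\[
M,\,U\in\Fa(B)\cap\Fa(B').
\]
The four clusters need not be distinct, apart from $B\ne B'$.
\end{definition}

In words, the effect needs the mechanism of $B$ and must discard that of $B'$. Both
mechanisms involve a cluster $U$ that varies in \eqref{eq:reduce}, and both involve a
cluster $M$ of their common SCC.

\begin{example}
\label{ex:uncond}
Let $\s Z=\emptyset$, so that $\s A=\s U=\s D$. A knot requires an SCC with clusters both
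inside and outside $\s D$. Conversely, such an SCC contains an edge $B\to B'$ that leaves
$\s D$, and $M=U=B$ gives a knot. Every edge entering $\s D$ has its tail in $\s X$.
Hence there is a knot exactly when some SCC meets both $\s X$ and $\s D$.
\end{example}

\begin{theorem}[Complete criterion]
\label{th:main}
Under Assumption~\ref{ass}, the following are equivalent for every macro causal effect
$P(\val y\mid\Do(\val x),\val z)$:
\begin{enumerate}
\item[(a)] there is neither a hedge nor a knot;
\item[(b)] the effect has a subtraction-free estimand;
\item[(c)] the effect has an estimand;
\item[(d)] the effect is stable.
\end{enumerate}
Condition (a) can be tested in time polynomial in the number of clusters.
\end{theorem}

\subsection{Soundness: the replica rule}

For an unconfounded SCC $\s K$, the classical operations give the product
$\prod_{B\in\s K}Q[B]$ but not its factors. The following rule changes an input of some
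of the factors without computing any of them.

\begin{theorem}[Replica rule]
\label{th:replica}
Let $\s K$ be an unconfounded SCC. Let $H(\val k,u)=\prod_{B\in\s K}Q[B]$, where each
factor reads its parents in $\s K$ from $\val k$ and its other parents from arbitrary
symbols. Here $u$ is one of those symbols, and the others are left implicit. Split the
clusters whose factors read $u$ into sets $\s I_0$ and $\s I_1$, and suppose that
\[
\Fa(\s I_0)\cap\Fa(\s I_1)\cap\s K=\emptyset .
\]
Let $H^*$ be the product in which the factors of $\s I_0$ read a new symbol $u'$ in place
of $u$. With $\s N=\s K\cap\Fa(\s I_0)$,
\[
H^*=\frac{g}{\sum_{\val k}g},
\qquad\text{where}\qquad
g=H(\val k,u)\sum_{\val k\setminus\val n}\frac{H(\val k,u')}{H(\val k,u)} .
\]
\end{theorem}

Separating factors by taking ratios is familiar from Markov random fields
\citep{Besag74}. It determines $H^*$ only up to a function of the outside symbols.
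Acyclicity at the level of variables fixes that function, because the rewired system is
again a probability distribution.

\begin{theorem}[Soundness]
\label{th:sound}
Under Assumption~\ref{ass}, an effect with no hedge and no knot has a subtraction-free
estimand. It can be produced in polynomial time as a sequence of products, ratios, sums
and renamings of symbols.
\end{theorem}

\begin{example}
Let $\G$ consist of the cycle $B\to V\to X\to W\to B$ and the edges $Y\to B$ and
$Y\to X$. For $P(y\mid\Do(x),b,w)$ we have $\s A=\{Y,B\}$ and $\s U=\{Y\}$. There is no
knot, since $\Fa(B)\cap\Fa(X)=\{Y\}$ misses the cycle. With $\val k=(b,v,x,w)$, and for
any $v$ and $y'$,
\[
P(y\mid\Do(x),b,w)\ \propto\ P(y)\,\frac{g}{\sum_{\val k}g},
\qquad
g=P(\val k\mid y)\sum_{b,w}\frac{P(\val k\mid y')}{P(\val k\mid y)} .
\]
The joint effects $P(y,b,w\mid\Do(x))$ and $P(y,b\mid\Do(x,w))$ both have knots. So the
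usual reduction of a conditional effect to a joint one \citep{SP06b} would miss this
estimand. Adding the edge $X\to B$ creates a knot for the conditional effect as well.
\end{example}

\subsection{Completeness: no other formula exists}

Neither theorem in this subsection uses Assumption~\ref{ass}. The first adapts the
classical parity construction.

\begin{theorem}[Hedges]
\label{th:hedge}
In any C-DMG, an effect with a hedge is not identifiable.
\end{theorem}

The second is our main technical result. An \emph{$\ell$-model} is a model whose observed
variables are binary and whose clusters have at most $\ell$ variables each.

\begin{theorem}[Knots]
\label{th:knot}
Consider an effect with a knot in any C-DMG. There is $c>0$ such that the following
hold for all sufficiently large $\ell$.
\begin{enumerate}
\item[(i)] For every $\Gamma\ge1$ there is an $\ell$-model in which no expression $e$ of
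depth at most $c\log\ell$ satisfies $E/\Gamma\le e\le\Gamma E$ at all values
$\val x,\val y,\val z$.
\item[(ii)] For every $\varepsilon\in(0,1]$ there are two $\ell$-models with the same ADMG
such that $d(P_1,P_2)\le\varepsilon$ and $d(E_1,E_2)\ge c\,\varepsilon\ell$.
\end{enumerate}
\end{theorem}

In (i), one model defeats all shallow expressions, including those chosen with that
model in mind. Part (ii) applies even to methods that look inside the clusters and know
the ADMG.

The proof passes a signal around a cycle of clusters many times, through fresh variables
in each round. The mechanisms have the form $R(\omega,\omega')h(\omega')/h(\omega)$. The
function $h$ cancels from $P$, and a knot makes it appear in the effect. We arrange that
$h$ is determined by an asymmetry at the far end of the signal's path. An expression of
depth $q$ can follow that path for only $2^{O(q)}$ steps.

\subsection{SC-hedges and the do-calculus}

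An \emph{SC-hedge} for $P(\val y\mid\Do(\val x))$ is a hedge in the SC-projection of $\G$
\citep{FA25a}. By the do-calculus we mean Pearl's three rules with d-separation read in
$\G$, together with the rules of probability.

\begin{theorem}
\label{th:sc}
Consider an unconditional effect $P(\val y\mid\Do(\val x))$.
\begin{enumerate}
\item[(i)] In any C-DMG, if there is no SC-hedge, then the do-calculus derives a
subtraction-free estimand.
\item[(ii)] Suppose that every SCC joined to another SCC by a bidirected edge is a
C-component. If there is an SC-hedge, then the effect has no estimand and is not stable.
\end{enumerate}
\end{theorem}

Part (i) answers the question about SC-hedges left open by \citet{FA25a}. The formula is
that of \citet{FM20}, and the proof only has to match their recursion with SC-hedges.
Part (ii) rests on Theorem~\ref{th:knot}. Its hypothesis is weaker than
Assumption~\ref{ass}, since it permits arbitrary confounding inside an SCC that has none
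with the outside. In these graphs, \emph{every unconditional effect that has an
estimand of any kind has one that the do-calculus derives}.

\section{Identifiable effects with an SC-hedge}
\label{sec:limits}

Theorem~5 of \citet{FA25a} states that an SC-hedge implies non-identifiability. That
statement fails in two different ways, which explain the conclusion and the hypothesis
of Theorem~\ref{th:sc}(ii).

First, an effect can be identifiable and still have no estimand.

\begin{theorem}[The directed triangle]
\label{th:triangle}
Let $\G$ be $X\to Y\to W\to X$. For a value $w$, define a matrix indexed by the values of
$Y$:
\[
N_w(y,y')=\sum_{x}P(x,y)\,\frac{P(x,y',w)}{P(x,y,w)} .
\]
In every model, and for every $k$ at least the number of variables in $Y$,
\begin{equation}
\label{eq:triangle}
P(y\mid\Do(x))=\frac{P(x,y,w)\,N_w^k(y,y)}{\sum_{y'}P(x,y',w)\,N_w^k(y',y)} .
\end{equation}
The effect is thus identifiable. The least depth of an expression that equals it in all
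$\ell$-models is $\Theta(\log\ell)$.
\end{theorem}

In particular, the order of growth in Theorem~\ref{th:knot}(i) cannot be improved in
general.

Second, when a cycle is only partly confounded, an SC-hedge need not even exclude
covariate adjustment.

\begin{example}
\label{ex:backdoor}
Let $\G$ have the edges $W_1\rightleftarrows W_2$, $W_2\to X\to Y$,
$W_1\leftrightarrow Y$ and $W_2\leftrightarrow X$. The SC-projection adds
$W_1\leftrightarrow W_2$, so $\{Y\}\subsetneq\s C$ is an SC-hedge for $P(y\mid\Do(x))$.
In $\G$, however, every back-door path from $X$ to $Y$ uses a directed edge between $W_1$
and $W_2$, and conditioning on its tail blocks the path. Rules 2 and 3 give
\[
P(y\mid\Do(x))=\sum_{w_1,w_2}P(w_1,w_2)\,P(y\mid x,w_1,w_2).
\]
\end{example}

\section{Conclusion and discussion}
\label{sec:conc}

Under Assumption~\ref{ass}, hedges and knots decide whether a macro causal effect can be
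given one formula before its clusters are specified. The same criterion decides whether
identification stays well conditioned as the clusters grow. In cyclic cluster graphs,
both properties are strictly stronger than identifiability.

Three limitations remain. First, we have no complete criterion for arbitrary partly
confounded cycles. Theorems~\ref{th:hedge}, \ref{th:knot} and~\ref{th:sc}(i) hold there,
but Example~\ref{ex:backdoor} shows that the SC-hedge is not the answer. Second, we do
not characterize identifiability itself, for known or unknown sizes. Third, our lower
bounds use large clusters with internal edges, and they measure relative error, which is
sensitive to rare values. They do not rule out useful methods for small clusters, such
as \eqref{eq:triangle}, or guarantees in weaker metrics.

\appendix
\section{Appendix}

\subsection{Useful definitions and properties}

Because a model is acyclic, $Q[\s S]$ is the probability, over the exogenous variables,
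that the given values satisfy the structural equations of all variables in $\s S$. This
yields the following standard facts \citep{TP02}.

\begin{property}
\label{p:Q}
$Q[\s S]$ is positive and depends only on the values of $\Fa(\s S)$. If $\s S$ and
$\s S'$ are disjoint and no bidirected edge joins them, then
$Q[\s S\cup\s S']=Q[\s S]\,Q[\s S']$. If $\s S\subseteq\s T$ is \emph{ancestral} in
$\s T$, meaning that $\Fa(\s S)\cap\s T=\s S$, then
$Q[\s S]=\sum_{\val t\setminus\val s}Q[\s T]$.
\end{property}

The last identity is an instance of Rule 3. Indeed, the clusters of $\s T\setminus\s S$
are isolated once all edges with an arrowhead in $\s C\setminus\s S$ are deleted.

\begin{property}
\label{p:extract}
Let $\s T$ be a union of SCCs $\s K_1,\dots,\s K_r$, listed in topological order, and put
$\s T_i=\s K_1\cup\dots\cup\s K_i$. Let $\s S\subseteq\s T$ be a union of SCCs with no
bidirected edge to $\s T\setminus\s S$. Then
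\[
Q[\s S]=\prod_{i:\,\s K_i\subseteq\s S}\frac{Q[\s T_i]}{Q[\s T_{i-1}]},
\qquad Q[\s T_i]=\sum_{\val t\setminus\val t_i}Q[\s T],
\]
and the do-calculus derives these identities.
\end{property}

\begin{proof}
Put $\s S_i=\s S\cap\s T_i$. The set $\s T_i$ is ancestral in $\s T$, and
$Q[\s T_i]=Q[\s S_i]\,Q[\s T_i\setminus\s S]$. For $\s K_i\subseteq\s S$ this gives
$Q[\s T_i]/Q[\s T_{i-1}]=Q[\s S_i]/Q[\s S_{i-1}]$, and the product telescopes.

With $\s N=\s T_i\setminus\s S$, the equality of the two ratios reads
\[
P(\val k_i\mid\val s_{i-1},\val n,\Do(\val c\setminus\val t_i))
=P(\val k_i\mid\val s_{i-1},\Do(\val n),\Do(\val c\setminus\val t_i)).
\]
This is an instance of Rule 2. Delete the edges into $\s C\setminus\s T_i$ and those out
of $\s N$. Paths through $\s C\setminus\s T_i$ are blocked. Any other path from $\s N$ to
$\s K_i$ uses an edge between $\s N$ and $\s S_i$. That edge is directed, with its tail in
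$\s S_{i-1}$, and the tail blocks the path.
\end{proof}

\begin{property}
\label{p:reduce}
We have $\Fa(\s A)\subseteq\s U\cup\s X\cup\s Z$, and \eqref{eq:reduce} holds. The family
of every district of $\G[\s A]$ meets $\s U$.
\end{property}

\begin{proof}
A parent of $\s A$ outside $\s X\cup\s Z$ lies in $\s D$, and hence in $\s A$. The set
$\s D$ is ancestral in $\s C\setminus\s X$, so
$P(\val d\mid\Do(\val x))=Q[\s D]=Q[\s A]\,Q[\s D\setminus\s A]$. No cluster of
$\s D\setminus\s A$ has a parent in $\s U$, so the last factor does not depend on
$\val u$. This proves \eqref{eq:reduce}. A district whose family missed $\s U$ would lie
in $\s Z$ and would be a whole component of the graph that defines $\s A$. But each
component included in $\s A$ meets $\s Y$.
\end{proof}

For a district $\s S$ of $\G[\s A]$, put $\s T^0=\s C$. Let $\s W^j$ be the set of
ancestors of $\s S$ in $\G[\s T^j]$, and let $\s T^{j+1}$ be the district of $\G[\s W^j]$
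that contains $\s S$. This decreasing sequence reaches a limit $\langle\s S\rangle$ in at
most $|\s C|$ steps.

\begin{property}
\label{p:closure}
There is a hedge $\s S\subsetneq\s F$ if and only if $\langle\s S\rangle\neq\s S$. Suppose
that Assumption~\ref{ass} holds and that $\s S$ meets no unconfounded SCC. Then
$\langle\s S\rangle$ is a union of SCCs, and the do-calculus derives a subtraction-free
expression for $Q[\langle\s S\rangle]$.
\end{property}

\begin{proof}
By induction, the larger set of any hedge for $\s S$ lies in every $\s T^j$. Conversely,
$\langle\s S\rangle$ is a C-component in which every cluster is an ancestor of $\s S$.

For the second claim, suppose that $\s T^j$ is a union of SCCs. Then so is $\s W^j$. A
cluster of an unconfounded SCC forms a district by itself, so $\s T^{j+1}$ contains no
such cluster. Each SCC that meets $\s T^{j+1}$ is therefore a C-component inside $\s W^j$,
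and so lies in $\s T^{j+1}$. Starting from $Q[\s T^0]=P$, Property~\ref{p:Q} gives
$Q[\s W^j]$ and Property~\ref{p:extract} gives $Q[\s T^{j+1}]$.
\end{proof}

Our counterexamples are built in two stages. A \emph{core} is a model of $\G$, except
that clusters may be empty. Its observed variables are bits, grouped into \emph{nodes},
and each node lies in one cluster. We write $\mu=P(\val u\mid\Do(\val x),\val z)$ for
this quantity computed in the core, where \eqref{eq:reduce} still holds. The second stage
makes all of $\mu$ visible in $\s Y$. We call a quantity \emph{bounded} if it is bounded
in terms of $\G$ and the number of core nodes, whatever the lengths of the nodes.

\begin{property}[Probes]
\label{p:probe}
For each $\eta\in(0,1/2)$, a core can be extended to a model of $\G$ that realizes every
edge and every self-loop, so that the following hold.
\begin{enumerate}
\item The number of new nodes is bounded, and none is longer than the longest core node.
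\item The observed law is that of the core times a factor that does not depend on the
mechanisms of the core. This factor is built from equality tests between nodes and from
single bits, using real functions and boundedly many sums over values of nodes.
\item Fixing some new bits in $E$, summing $E$ over some new nodes and renaming its
arguments gives a function $\nu$ that tends to $\mu$ as $\eta\to0$.
\end{enumerate}
The extension and the operations in 3 depend only on $\eta$ and on the positions and
lengths of the core nodes.
\end{property}

\begin{proof}
A \emph{route} from $C$ is a walk in $\G[\s D]$ from $C$ to $\s Y$, preceded by an extra
arrow $*\to C$, whose colliders are exactly its occurrences of clusters of $\s Z$. We
claim that every cluster of $\s A$ has a route. Clusters of $\s Y$ have the trivial one.

Suppose that $C$ has a route and that an edge $\pi$ of the graph defining $\s A$ joins
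$C'$ to $C$. We may replace $*\to C$ by $\pi$ without spoiling the condition at $C$,
because $\pi$ can have a tail at $C$ only if $C\notin\s Z$. If $C'\in\s Z$, then $\pi$ has
an arrowhead at $C'$, and prefixing $*\to C'$ gives a route. If $C'\notin\s Z$, follow a
directed path in $\G[\s D]$ from $C'$ to its first cluster in $\s Y\cup\s Z$. If that
cluster is in $\s Y$, the path is a route. Otherwise return along the same path, which
reaches $C'$ through a tail, and continue with $\pi$. This proves the claim. Fix one
route for each cluster of $\s A$.

Let $v$ be a core node in a cluster $C\in\s U$, with set of values $\Omega_v$. Create a
new node at each position of the route from $C$, and let $v$ play the role of $*$.
Replace each bidirected edge of the route by an exogenous common parent, uniform on
$\Omega_v$. The new nodes form a path attached to $v$ and have no children in the core, so
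no cycle is created. Their mechanisms are as follows.
\begin{itemize}
\item A node with no parent is uniform on $\Omega_v$.
\item A node with one parent copies it with probability $1-\eta$, and is otherwise uniform
on $\Omega_v$.
\item A collider is a bit. It equals $1$ with probability $1-\eta$ if its two parents
agree, and with probability $\eta$ otherwise.
\end{itemize}
Let $v^*$ be the last node of the path, which lies in $\s Y$. Consider the probability,
given $v$, that all colliders equal $1$ and that $v^*$ takes a given value. As a matrix,
it is proportional to a product of copies of $(1-\eta)I+\eta J/|\Omega_v|$ and
$(1-2\eta)I+\eta J$, where $J$ is the all-ones matrix. Hence it is a constant multiple of
a stochastic matrix $\Lambda_v$, and $\Lambda_v\to I$ as $\eta\to0$.

Do this independently for every core node in $\s U$. Then, for each edge of $\G$ and each
self-loop, add two padding bits that realize it, with a positive law and independent of
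everything else. Claims 1 and 2 are immediate. No node of a route lies in $\s X$, and
only its colliders lie in $\s Z$. In $E$, set the colliders to $1$, fix the padding bits
of $\s X\cup\s Z$, and sum over all nodes of $\s Y$, old and new, other than the $v^*$.
The result is
\[
\nu=\sum_{\val u}\mu(\val u\mid\val x,\val z)\prod_v\Lambda_v(v,v^*),
\]
which tends to $\mu$ after each $v^*$ is renamed $v$. The sum includes the core nodes of
$\s Y$, and we count it among the operations of claim 3.
\end{proof}

\subsection{Proof of Theorem~\ref{th:replica}}

\begin{proof}
Only the factors of $\s I_0\cup\s I_1$ contribute to $H(\val k,u')/H(\val k,u)$. By
hypothesis this ratio equals $r_0(\val n)\,r_1(\val k\setminus\val n)$, where $r_i$
collects the factors of $\s I_i$ and the outside symbols are left implicit. Therefore
$g=H\,r_0\sum_{\val k\setminus\val n}r_1$, which is $H^*$ times a quantity independent of
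$\val k$.

It remains to see that $\sum_{\val k}H^*=1$. In the structural equations of each
$B\in\s K$, freeze the parents outside $\s K$ at the values that the factor of $B$ reads in
$H^*$. The result is an acyclic structural causal model on the variables of $\s K$.
Different clusters of $\s K$ share no exogenous variable, so its law is $H^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sound}}

\begin{proof}
By Property~\ref{p:Q},
\[
Q[\s A]=\prod_{\s S}Q[\s S]\ \prod_{\s K}Q[\s K\cap\s A],
\]
where $\s K$ ranges over the unconfounded SCCs and $\s S$ over the districts of $\G[\s A]$
that meet none of them. There is no hedge, so Property~\ref{p:closure} gives a
subtraction-free expression for each $Q[\s S]$.

Fix $\s K$. Property~\ref{p:extract} with $\s T=\s C$ gives
$H_0=Q[\s K]=\prod_{B\in\s K}Q[B]$. Let $U_1,\dots,U_r$ be the clusters of
$\s U\cap\Fa(\s K\setminus\s A)$. None of them lies in $\s K$, since otherwise
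$B=M=U=U_j$ would give a knot. For $j=1,\dots,r$, let $H_j$ be obtained from $H_{j-1}$ by
making the factors of $\s K\setminus\s A$ read a new symbol $u_j'$ in place of $u_j$.

To compute $H_j$, let $\s I_0$ and $\s I_1$ be the children of $U_j$ in
$\s K\setminus\s A$ and in $\s K\cap\s A$, respectively. A cluster $M$ in
$\Fa(\s I_0)\cap\Fa(\s I_1)\cap\s K$ would give a knot. So Theorem~\ref{th:replica}
expresses $H_j$ in terms of $H_{j-1}$, without subtraction.

Now $H_r$ is $Q[\s K\cap\s A]$ times a positive factor that does not depend on $\val u$.
Such factors cancel in \eqref{eq:reduce}. We may therefore substitute $H_r$ for
$Q[\s K\cap\s A]$ there, for every $\s K$, and then remove the superfluous free symbols.
The number of operations is polynomial in $|\s C|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hedge}}

\begin{proof}
Let $\s S\subsetneq\s F$ be a hedge. Then $\s F\not\subseteq\s A$, because $\s S$ is a
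district of $\G[\s A]$. By Property~\ref{p:reduce} there are $C_0\in\s S$ and
$U\in\s U\cap\Fa(C_0)$. We build two cores. Each has one bit $v_C\in\{\pm1\}$ for every
$C\in\s F$, and a uniform parentless bit $\xi\in\{\pm1\}$ in $U$.

For the first core, choose a bidirected spanning tree of $\s F$ and put an independent
uniform exogenous sign on each of its edges. Let $n_C$ be the product of the signs at $C$.
Multiply $n_{C_0}$ by one more independent sign, of mean $1/2$. The vector $(n_C)$ then
has the law $2^{-|\s F|}(1+\frac12\prod_C n_C)$, so each proper subvector is uniform. Let
each $C\in\s F\setminus\s S$ select one child in $\s F$ that is closer to $\s S$ in
$\G[\s F]$. Define $v_C$ as $n_C$ times the bits of the clusters that selected $C$, with an
extra factor $\xi$ when $C=C_0$. This core is acyclic. Since
$\prod_{\s F}n_C=\xi\prod_{\s S}v_C$, its observed law is
\begin{equation}
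\label{eq:parity}
2^{-|\s F|-1}\Bigl(1+\tfrac12\,\xi\prod_{C\in\s S}v_C\Bigr).
\end{equation}
As $\s F\cap\s A$ is a proper subset of $\s F$, the function $Q[\s A]$ is constant.

For the second core, apply the same construction to $\s S$ in place of $\s F$, and let the
bits of $\s F\setminus\s S$ be independent and uniform. The observed law is again
\eqref{eq:parity}. Now $Q[\s A]$ is proportional to \eqref{eq:parity}, so it depends on
$\xi$. By \eqref{eq:reduce}, the two cores have different functions $\mu$. For small
$\eta$, Property~\ref{p:probe} gives two models with the same $P$ and different effects.
\end{proof}

\subsection{Proof of Theorem~\ref{th:knot}}

Fix a knot $B,B',U,M$.

\paragraph{Step 1: two rings and a switch.}
Let $\Omega$ be the set of bit strings of a given length. Call a positive stochastic
matrix $T$ on $\Omega$ \emph{delayed} if, for each $j$, the law of the first $j$ bits of
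$\omega'$ under $T(\omega,\cdot)$ depends only on the first $j-1$ bits of $\omega$. From
such a $T$ we build a core.

Take a directed path from $B$ to $M$, of length zero if $B=M$. Put one $\Omega$-valued
node in each of its clusters, and call the first node $b$. Append one more node $m$, in
the cluster $M$. Build a second sequence of new nodes in the same way, from $b'$ in $B'$
to $m'$ in $M$. Put a uniform parentless bit $\xi\in\{\pm1\}$ in $U$.

Each $\Omega$-valued node $v$ has an input $\mathrm{in}(v)$. For $v\neq b,b'$, it is the
previous node of its sequence. The inputs of $(b,b')$ are $(m,m')$ if $\xi=1$, and
$(m',m)$ if $\xi=-1$. The bits of $v$ are drawn one at a time from the successive
conditional laws of $T(\mathrm{in}(v),\cdot)$, with independent noise.

Since $T$ is delayed, a bit in position $j$ depends only on $\xi$ and on bits in positions
below $j$. So the core is acyclic. Its edges between clusters appear in $\G$, because
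$M,U\in\Fa(B)\cap\Fa(B')$. Its law is $\frac12\prod_vT(\mathrm{in}(v),v)$. For either
value of $\xi$, every $\Omega$-valued node is the input of exactly one node. Hence
\begin{equation}
\label{eq:cancel}
T(\omega,\omega')=R(\omega,\omega')\frac{h(\omega')}{h(\omega)}
\quad\Longrightarrow\quad
\text{the law of the core is }\ \tfrac12\prod_vR(\mathrm{in}(v),v).
\end{equation}
In the core, $Q[\s A]$ is the product of the factors of the nodes that lie in $\s A$. It
includes the factor of $b$ and not that of $b'$. The nodes $b,m,m'$ lie in $\Fa(\s A)$,
so they are arguments of $\mu$. By \eqref{eq:reduce}, with all other arguments held fixed,
\begin{equation}
\label{eq:odds}
\frac{\mu|_{\xi=1}}{\mu|_{\xi=-1}}=\frac{T(m,b)}{T(m',b)} .
\end{equation}

Let $n_0$ be the total number of nodes after the extension of Property~\ref{p:probe}. It
does not depend on $T$. Put $L=\lfloor\ell/(2n_0)\rfloor$. All nodes below have fewer than
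$2L$ bits, so all the models we build are $\ell$-models.

\paragraph{Step 2: a chain with a bias at its far end.}
Let $\rho\in(0,1)$ and $\theta\in[0,1)$, and put $\theta_i=\theta\rho^{L-i}$. For
$a,a'\in\{\pm1\}^L$ define
\[
h(a)=\prod_{i=1}^{L}(1+\theta_ia_i),
\qquad
R_\theta(a,a')=2^{-L}(1+\theta a_L)\prod_{i=1}^{L-1}(1+\rho\,a_ia'_{i+1}).
\]
The Doob transform $T_\theta(a,a')=R_\theta(a,a')h(a')/h(a)$ equals
\[
\frac{1+\theta_1a_1'}{2}\ \prod_{i=1}^{L-1}
\frac{(1+\rho\,a_ia'_{i+1})(1+\theta_{i+1}a'_{i+1})}{2\,(1+\theta_ia_i)} .
\]
Since $\theta_i=\rho\theta_{i+1}$, each factor sums to $1$ over its bit of $a'$. So
$T_\theta$ is a delayed matrix.

\paragraph{Step 3: proof of (ii).}
Take $\rho=2^{-1/L}$ and $\theta=\varepsilon/(2n_0)$, so that $\theta_i\ge\theta/2$. Build
the cores of $T_\theta$ and $T_0$, and extend both with the same $\eta$. The two models
have the same ADMG. By \eqref{eq:cancel} and Property~\ref{p:probe}, the ratio of their
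observed laws is a product of at most $n_0$ factors $1\pm\theta$. Hence
$d(P_1,P_2)\le2n_0\theta=\varepsilon$.

Let $m$ be the string of $-1$'s and $m'$ the string of $+1$'s. The values of
\eqref{eq:odds} in the two cores differ by the factor
\[
\prod_{i=1}^{L-1}\frac{1+\theta_i}{1-\theta_i}\ \ge\ e^{\theta(L-1)} .
\]
Thus $d(\mu_1,\mu_2)\ge\theta(L-1)/2$. Fixing arguments and summing cannot increase $d$.
For small $\eta$ we therefore obtain
$d(E_1,E_2)\ge d(\nu_1,\nu_2)\ge\theta(L-1)/4$, which proves (ii).

\paragraph{Step 4: adding a clock.}
The matrix $R_\theta$ is not sparse, so locality does not apply to it. We replace it by a
matrix that is constant except between consecutive layers.

Take $\rho=\theta$ so close to $1$ that
\begin{equation}
\label{eq:gap}
\frac{1+\theta_1}{1-\theta_1}>16\,\Gamma^4 .
\end{equation}
Let $\Omega=\{\pm1\}^L\times\{0,1\}^{L-1}$, and write $\omega=(a,\tau)$, with the bits of
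$a$ first. The \emph{layer} $t(\omega)$ is the position of the first $1$ in $\tau$, or $L$
if there is none. Put $\mathrm{sh}(\tau)=(0,\tau_1,\dots,\tau_{L-2})$. This shift sends
layer $t$ to layer $\min(t+1,L)$. Choose $\delta>0$ with $2^{L-1}\delta<\min R_\theta$.
Put $h(\omega)=h(a)$, and define
\[
R(\omega,\omega')=\delta+\ind[\tau'=\mathrm{sh}(\tau)]\,
\bigl(R_\theta(a,a')-2^{L-1}\delta\bigr),
\qquad
T(\omega,\omega')=R(\omega,\omega')\frac{h(\omega')}{h(\omega)} .
\]
Then $T$ is positive, and summing it over $\tau'$ gives $T_\theta(a,a')$. For
$1\le j\le L-1$, the marginal of $(a',\tau'_1,\dots,\tau'_j)$ is
\[
\Bigl(2^{L-1-j}\delta+\ind\bigl[(\tau'_1,\dots,\tau'_j)=(0,\tau_1,\dots,\tau_{j-1})\bigr]
\bigl(R_\theta(a,a')-2^{L-1}\delta\bigr)\Bigr)\frac{h(a')}{h(a)} .
\]
It depends on $\omega$ only through $a,\tau_1,\dots,\tau_{j-1}$. So $T$ is stochastic and
delayed.

For $I\subseteq\{1,\dots,L-1\}$, define $\sigma_I:\Omega\to\Omega$ as follows. If
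$t(\omega)\in I$, it changes the sign of the single bit $a_{t(\omega)}$. Otherwise it
fixes $\omega$. This is a bijection that preserves $\tau$. Moreover,
\begin{equation}
\label{eq:sym}
\begin{gathered}
R(\sigma_I\omega,\sigma_I\omega')=R(\omega,\omega'),\\
\text{unless $t(\omega')=t(\omega)+1$ and exactly one of these two layers is in $I$.}
\end{gathered}
\end{equation}
Indeed, if $\tau'\ne\mathrm{sh}(\tau)$, both sides equal $\delta$. If neither layer is in
$I$, nothing is changed. In the remaining case the layers are $t$ and $t+1\le L-1$, and
both $a_t$ and $a'_{t+1}$ change sign. These two bits enter $R_\theta(a,a')$ only through
their product.

\paragraph{Step 5: locality.}
An \emph{$R$-expression} is defined as in Definition~\ref{def:expr}, with symbols that
range over $\Omega$ and with atoms $R(\omega,\omega')$ and $\ind[\omega=\omega']$. The
\emph{marked layers} of a tuple $\bar\omega$ are $L$ and the layers of its entries. The
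\emph{$r$-window} of a layer $t$ is $\{j\in\{1,\dots,L\}:|j-t|\le r\}$. Call
$I\subseteq\{1,\dots,L-1\}$ \emph{$r$-safe} for $\bar\omega$ if the $r$-window of each
marked layer is either contained in $I$ or disjoint from $I$.

\begin{property}
\label{p:local}
If an $R$-expression $e$ has depth at most $q$ and $I$ is $3^q$-safe for $\bar\omega$,
then $e(\sigma_I\bar\omega)=e(\bar\omega)$.
\end{property}

\begin{proof}
We use induction on $e$. Equality tests are preserved because $\sigma_I$ is a bijection.
The atoms $R$ are preserved by \eqref{eq:sym}, because $I$ is $1$-safe. Applying a real
function preserves the conclusion.

Let $e(\bar\omega)$ be the sum or the maximum over $\omega$ of $e'(\bar\omega,\omega)$,
and put $r=3^{q-1}$. For each $\omega$ we find a set $I'$ that is $r$-safe for
$(\bar\omega,\omega)$ and that agrees with $I$ on the marked layers of this longer tuple.
\begin{itemize}
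\item Suppose that $t(\omega)$ is within $2r$ of a marked layer of $\bar\omega$. Then its
$r$-window lies in the $3r$-window of that layer, and we take $I'=I$.
\item Otherwise the $r$-window of $t(\omega)$ is disjoint from the $r$-windows of all
marked layers of $\bar\omega$, and it does not contain $L$. Add this window to $I$ if
$t(\omega)\in I$, and remove it from $I$ if not.
\end{itemize}
In both cases $\sigma_{I'}$ and $\sigma_I$ agree on $(\bar\omega,\omega)$. The induction
hypothesis gives $e'(\sigma_I\bar\omega,\sigma_I\omega)=e'(\bar\omega,\omega)$ for every
$\omega$. Since $\sigma_I$ is a bijection, the two sums, or the two maxima, are equal.
\end{proof}

\paragraph{Step 6: proof of (i).}
Build the core of the matrix $T$ from Step 4. Extend it with $\eta$ so small that $\nu$ is
within a factor $2$ of $\mu$, which is possible because $\mu$ is positive. Suppose that an
expression $e$ of depth $q$ is within a factor $\Gamma$ of $E$ in this model.

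We translate $e$ into $R$-expressions. Replace each cluster symbol by one symbol for each
node of that cluster. Nodes that are single bits are handled by writing one expression
for each of their values, so a sum or a maximum over such a bit is an application of
rule~2. A sum or a maximum over a cluster becomes at most $n_0$ nested ones over $\Omega$.
An equality test between cluster symbols becomes a product of tests between nodes. By
\eqref{eq:cancel} and Property~\ref{p:probe}, each atom $P(\cdots)$ becomes an
$R$-expression of bounded depth.

Apply to $e$ the operations that turn $E$ into $\nu$. For each value of $\xi$, this gives
an $R$-expression $e_\xi$ that is within a factor $2\Gamma$ of $\mu$. Its depth is at most
$q'=n_0q+n_1$, where $n_1$ depends only on the graph and the query. Substitute $\omega'$
for $m'$, and $\omega$ for every other $\Omega$-valued argument, and put
\[
g(\omega,\omega')=\frac{e_1}{e_{-1}}\cdot\frac{R(\omega',\omega)}{R(\omega,\omega)} .
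\]
This $R$-expression has depth at most $q'$. By \eqref{eq:odds}, it is within a factor
$4\Gamma^2$ of $h(\omega')/h(\omega)$.

Suppose that $L\ge2\cdot3^{q'}+2$. Choose $\omega$ in layer $L$, and $\omega'$ in layer $1$
with $a'_1=1$. The set $I=\{1,\dots,3^{q'}+1\}$ is $3^{q'}$-safe for $(\omega,\omega')$,
and $\sigma_I\omega=\omega$. Property~\ref{p:local} gives
$g(\omega,\sigma_I\omega')=g(\omega,\omega')$. Therefore
\[
\frac{1+\theta_1}{1-\theta_1}=\frac{h(\omega')}{h(\sigma_I\omega')}\le16\,\Gamma^4,
\]
which contradicts \eqref{eq:gap}. Hence $2\cdot3^{n_0q+n_1}+2>\lfloor\ell/(2n_0)\rfloor$.
For a suitable $c>0$ and all large $\ell$, both independent of $\Gamma$, this forces
$q>c\log\ell$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Theorem~\ref{th:sound} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. For
(b)$\Rightarrow$(d), note that $d$ does not increase under sums of positive terms and is
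subadditive under products and ratios. So $\kappa$ can be taken to be the number of
occurrences of $P$ in the estimand.

If (a) fails, then Theorem~\ref{th:hedge} or Theorem~\ref{th:knot} shows that (c) and (d)
both fail. Hedges are detected by Property~\ref{p:closure}, and knots by inspecting all
quadruples of clusters.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sc}}
\label{app:sc}

\begin{proof}
Here $\s A=\s D$. We first compare the two definitions of a hedge. In \citet{SP06a} and
\citet{FA25a}, a hedge is a pair of subgraphs $F'\subseteq F$. Each is connected by its
bidirected edges and is a directed forest in which every vertex has at most one child.
They have the same roots, and these reach $\s Y$ by directed paths that avoid $\s X$. The
graph $F$ meets $\s X$, and $F'$ does not.

Given such a pair, $F'$ lies in a district $\s S$ of the subgraph induced by $\s D$. Adding
the vertices of $F$ to $\s S$ gives a hedge in the sense of Definition~\ref{def:hedge}.
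Conversely, let $\s S\subsetneq\s F$ be a hedge in that sense. Then $\s F$ meets $\s X$,
since otherwise $\s F\subseteq\s D$ and $\s S$ would not be a district. Keep all bidirected
edges of $\s S$ and $\s F$, and for each cluster of $\s F\setminus\s S$ keep one edge to a
child closer to $\s S$. This gives the two forests, with root set $\s S$.

Let $\mathcal H$ be the SC-projection of $\G$. It has the same SCCs and the same set $\s D$
as $\G$, and it satisfies Assumption~\ref{ass}.

(i) Suppose that $\mathcal H$ has no hedge. By Property~\ref{p:closure}, each district
$\s S$ of $\mathcal H[\s D]$ is a union of SCCs, and $Q[\s S]$ is obtained from $P$ by
ancestral marginalization and Property~\ref{p:extract}. These steps remain valid in $\G$,
which has the same directed edges and fewer bidirected ones. Property~\ref{p:extract} with
$\s T=\s D$ derives $Q[\s D]=\prod_{\s S}Q[\s S]$. Rule 3 then gives
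$P(\val y\mid\Do(\val x))=\sum_{\val d\setminus\val y}Q[\s D]$.

(ii) Let $\s S\subsetneq\s F$ be a hedge in $\mathcal H$. If $\G$ has a knot,
Theorem~\ref{th:knot} applies. Otherwise $\s D$ is a union of SCCs by
Example~\ref{ex:uncond}, and hence so is $\s S$. Enlarge $\s F$ to the union of the SCCs
that it meets. It still gives a hedge in $\mathcal H$, and it contains at least two SCCs.
Each of them is joined to another by a bidirected edge of $\G$, so each is a C-component
of $\G$. Thus $\s F$ is a C-component of $\G$, and $\s S$ is a district of $\G[\s D]$. They
form a hedge in $\G$, and Theorem~\ref{th:hedge} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:triangle}}

\begin{proof}
By Property~\ref{p:Q}, $P(x,y,w)=q_Y(y\mid x)\,q_W(w\mid y)\,q_X(x\mid w)$, where
$q_C=Q[C]$, and the effect is $q_Y(y\mid x)$. Put
\[
T(y,y')=\sum_{w',x}q_W(w'\mid y)\,q_X(x\mid w')\,q_Y(y'\mid x).
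\]
Substitution gives $N_w(y,y')=T(y,y')\,q_W(w\mid y')/q_W(w\mid y)$. The same relation then
holds between $N_w^k$ and $T^k$.

The row $T(y,\cdot)$ is the law of $\Phi(y)$, where the random map $\Phi$ applies the
structural equations of $W$, then those of $X$, then those of $Y$. Order the variables of
$Y$ topologically in the ADMG. The $j$-th coordinate of $\Phi(y)$ depends only on
coordinates of $y$ that are strict ancestors of the $j$-th variable, and hence only on the
first $j-1$. A composition of $k$ independent copies of $\Phi$ therefore does not depend
on its argument, and all rows of $T^k$ are equal.

It follows that $N_w^k(y',y)$ is proportional to $1/q_W(w\mid y')$ as a function of $y'$.
So $P(x,y',w)\,N_w^k(y',y)$ is proportional to $q_Y(y'\mid x)$, which proves
\eqref{eq:triangle}.

Take $k=2^{\lceil\log_2\ell\rceil}$ and compute $N_w^k$ by repeated squaring. This gives an
expression of depth $\log_2\ell+O(1)$. The matching lower bound is
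Theorem~\ref{th:knot}(i), applied to the knot $B=M=U=Y$, $B'=W$.
\end{proof}

\end{document}
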